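# Dimension-Free 1/n Generalization Bounds for Label Noise SGD beyond Uniform Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that label noise stochastic gradient descent (SGD) with a constant learning rate has generalization error $O(1/n)$ in the sample size $n$, uniformly in time and independently of the parameter dimension $d$. Huh and Rebeschini obtained $O(n^{-2/3})$, with polynomial dependence on $d$ and a vanishing learning rate, under a uniform dissipativity condition that makes every loss strongly convex. Our condition is weaker: it allows negative curvature along the model gradient, where label noise acts. It covers sigmoid neurons and sufficiently wide two-layer networks with sigmoid output, for any positive weight decay and arbitrary bounded data. The rate is optimal. The constant is exponential in an inverse temperature that vanishes under uniform dissipativity, and we show that uniform stability requires such a factor. When the condition holds only on average over the data and Hessians are Lipschitz, the rate persists for dimensions and training times exponential in $n$.

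## 1 INTRODUCTION

A generalization bound controls how far the population risk of a trained model can lie from its training risk. Algorithmic stability [3] provides such bounds by measuring the effect of replacing one training example. For SGD, it gives the time-independent rate $1/n$ on strongly convex losses, while the classical non-convex bounds grow with the number of iterations [11].

Injected noise can stop this growth. For stochastic gradient Langevin dynamics (SGLD), early stability bounds [16] were followed by time-independent ones [5, 8]. Zhu et al. [21] reached the rate $1/n$ for additive noise with an everywhere positive density. Label noise, which is widely studied for its implicit bias [2, 6], falls outside these results. It depends on the parameter, and at each step it spans at most $k$ directions, where $k$ is the batch size.

Huh and Rebeschini [13] treated label noise under uniform dissipativity. With learning rate $\eta\asymp n^{-2/3}$, their Theorem 3 gives the rate $n^{-2/3}$, with constants of order $d^{5/2}$. They left weaker forms of dissipativity as an open problem.

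### 1.1 Contributions

We introduce *Gauss–Newton dissipativity*, which adds a term $\Lambda\langle\nabla f,u-v\rangle^2$ to the uniform dissipativity inequality, where $f$ is the model. The setting of [13] is the case $\Lambda=0$. For $\Lambda>0$, the losses may have several local minima.

Under this condition we prove a dimension-free Wasserstein contraction for the discrete algorithm (Theorem 1). It yields a time-independent, dimension-free $O(1/n)$ bound for the algorithm and for its flow (Theorem 2). No ellipticity of the noise is assumed. To our knowledge, this is the first bound with these properties for label noise SGD on non-convex losses.

We then assume the condition only in expectation over the data. Uniform stability can fail in this setting. Nevertheless, for fixed $\eta$ and $k$, the generalization error is $O(1/n)$ at time $t$ if $n\gtrsim\log(td)$, and at all times if $n\gtrsim d\log n$ (Theorem 3). Three examples show which features of Theorem 2 are necessary (Proposition 1).

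Section 2 fixes the setting and Section 3 states the results. Section 4 outlines the proofs, Section 5 compares with earlier work, and Section 6 concludes. Complete proofs follow in the supplementary materials.

## 2 SETUP AND PRELIMINARIES

The dataset $S=(z_1,\dots,z_n)$ consists of independent examples $z_i=(x_i,y_i)$ with law $\mathcal P$ on a Borel subset $\mathcal Z$ of a Euclidean space. For $\theta\in\mathbb R^d$, let
$$\ell(\theta,z)=\tfrac12\big(f(\theta,x)-y\big)^2+\psi(\theta).$$
The penalty $\psi$ is optional, and $\psi=0$ in [13]. Write $L_S=\frac1n\sum_i\ell(\cdot,z_i)$ and $L_{\mathcal P}=\mathbb E_{z}\ell(\cdot,z)$, which we assume finite.

### 2.1 Generalization Error and Uniform Stability

Set $\mathrm{gen}(\theta)=L_{\mathcal P}(\theta)-L_S(\theta)$. For a randomized algorithm $A$, define
$$\varepsilon_{stab}(A)=\sup_{S\simeq\widehat S}\ \sup_{z}\ \big|\mathbb E[\ell(A(S),z)-\ell(A(\widehat S),z)]\big|,$$
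where $S\simeq\widehat S$ ranges over pairs in $\mathcal Z^n$ that differ in one entry. Then $|\mathbb E\,\mathrm{gen}(A(S))|\le\varepsilon_{stab}(A)$ [11, Theorem 2.2].

### 2.2 Label Noise Stochastic Gradient Descent

For a batch $Z=(z^1,\dots,z^k)$ and $\xi\in\mathbb R^k$, put
$$\Phi(\theta,Z,\xi)=\theta-\frac\eta k\sum_{j=1}^k\big[\nabla\ell(\theta,z^j)-\xi^j\nabla f(\theta,x^j)\big].$$
This is a gradient step with labels $y^j+\xi^j$. The algorithm is $\theta_{t+1}=\Phi(\theta_t,Z_{t+1},\xi_{t+1})$. Each $Z_t$ lists the examples in a uniform $k$-subset of the indices, and $\xi_t\sim\mathcal N(0,\delta I_k)$. The subsets, the noises, $\theta_0$ and $S$ are independent. Given $S$, we denote the transition kernel by $R$ and the law of $\theta_t$ by $\mu_t$.

The associated flow starts from $\theta_0$, uses the batch $Z_{\lceil s/\eta\rceil}$ at time $s$, and solves
$$d\Theta_s=-\frac1k\sum_j\nabla\ell(\Theta_s,z^j)\,ds+\frac{\sqrt{\delta\eta}}k\sum_j\nabla f(\Theta_s,x^j)\,dW^j_s.$$
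We call $T=\eta\delta/k$ the temperature.

### 2.3 Wasserstein Distance

As in [7, 8, 13], we use a truncated and weighted semimetric,
$$\rho(u,v)=\min\{1,\|u-v\|/r\}\,\big(1+\varepsilon\|u\|^2+\varepsilon\|v\|^2\big).$$
The parameters $r,\varepsilon$ are fixed below. We write $W_\rho(\mu,\mu')$ for the infimum of $\mathbb E\rho(U,U')$ over couplings of $\mu$ and $\mu'$.

### 2.4 Assumptions

Fix $\alpha>0$ and $\Lambda\ge0$, and require $\delta>0$ if $\Lambda>0$. Define
$$\mathcal D_z(u,v)=2\langle\nabla\ell(u,z)-\nabla\ell(v,z),u-v\rangle-T\|\nabla f(u,x)-\nabla f(v,x)\|^2+\Lambda\langle\nabla f(v,x),u-v\rangle^2.$$

**A1 (Gauss–Newton dissipativity).** $\mathcal D_z(u,v)\ge\alpha\|u-v\|^2$ for all $z,u,v$.

**A2.** Each $\nabla\ell(\cdot,z)$ is $M$-Lipschitz and satisfies $\langle\nabla\ell(u,z),u\rangle\ge m\|u\|^2-b$, with $m>0$ and $b\ge 0$.

**A3.** Each $f(\cdot,x)$ is $C^1$ and $\ell_f$-Lipschitz.

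**A4.** $\sigma_4=\mathbb E\|\theta_0\|^4<\infty$.

For Theorem 3, A1 is replaced by the next two assumptions.

**A1$_{\mathcal P}$.** $\mathbb E_{z\sim\mathcal P}\,\mathcal D_z(u,v)\ge\alpha\|u-v\|^2$ for all $u,v$.

**A5.** The Hessians $\nabla^2\ell$ and $\nabla^2f$ are $H$-Lipschitz in $\theta$, and $\|\nabla^2f\|\le H$, all in operator norm.

**Remark 1 (Relation to uniform dissipativity).** Applied to a batch of $k$ copies of $z$, the uniform dissipativity of [13] is A1 with $\Lambda=0$. It makes each loss $\alpha/2$-strongly convex, so $M\ge\alpha/2$. The additional requirement $M<\alpha/2$ in [13] therefore cannot hold, and we compare with their theorem after deleting it.

The second part of A2 is also used in their proof. For $\Lambda=0$ it holds with $m=\alpha/4$ and $b=\sup_z\|\nabla\ell(0,z)\|^2/\alpha$. Some control of this kind is needed, as scaling the labels in Proposition 1(a) shows.

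We use the following constants, none of which involves $d$, $n$ or $t$:
$$\bar M=M+\Lambda\ell_f^2,\qquad \eta_{\max}=\min\Big\{\frac m{2M^2},\frac\alpha{4\bar M^2}\Big\},\qquad\omega=\min\Big\{m,\frac\alpha4\Big\},$$
$$K=1+\frac{3(b+T\ell_f^2)}m,\qquad K_0=K+\sigma_4^{1/2},\qquad\Gamma=2M\sqrt{K_0}+\ell_f\sqrt\delta,$$
$$\beta=\frac\Lambda T,\qquad p=\frac{e^{-8\beta K}}2,\qquad r=\frac1{1+8\sqrt\beta},\qquad\varepsilon=\frac p{16K},\qquad\gamma=\frac{p\,\omega}{10\log\big(16\sqrt K/(pr)\big)}.$$
By convention, $\beta=0$ when $\Lambda=0$. We assume $\eta\le\eta_{\max}$ throughout. For $\Lambda=0$ and $m=\alpha/4$, this is the range of learning rates in [13].

## 3 MAIN RESULTS

### 3.1 Wasserstein Contraction

**Theorem 1 (Contraction).** Under A1–A3, for every dataset, all probability measures $\mu,\mu'$ and all $t\in\mathbb N$,
$$W_\rho(\mu R^t,\mu'R^t)\le5e^{-\gamma\eta t}\,W_\rho(\mu,\mu').$$

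### 3.2 Generalization Error Bounds

**Theorem 2 (Generalization error).** Under A1–A4, for all $t\in\mathbb N$ and $1\le k\le n$,
$$|\mathbb E\,\mathrm{gen}(\theta_t)|\le\varepsilon_{stab}(\theta_t)\le\frac{C_1}n\min\Big\{\eta t,\frac2\gamma\Big\},\qquad C_1=\frac{510\,MK_0\Gamma}{pr}.$$
The same holds for the flow $\Theta_{\eta t}$ with $6C_1$ in place of $C_1$.

**Remark 2 (Size of the constant).** For $\Lambda=0$ we have $p=1/2$ and $r=1$. The constant is then polynomial in the problem parameters and bounded uniformly in $\eta$ and $k$. In general, $C_1/\gamma$ is at most $e^{16\beta K}$ times a polynomial in these parameters and $\beta$. For $\Lambda>0$, the rate $1/n$ thus refers to a fixed temperature.

**Corollary 1 (Sigmoid outputs).** Let $\varphi\in C^2(\mathbb R)$ be bounded, with $\varphi'>0$ and $\varphi',\varphi''\to0$ at $\pm\infty$. Let $|y|\le y_{\max}$ and $\psi(\theta)=\frac\lambda2\|\theta\|^2$ with $\lambda>0$. Put $h_0=\sup_{a,\,|y|\le y_{\max}}|(\varphi(a)-y)\varphi'(a)|$. Suppose that
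$$f(\theta,x)=\varphi(g(\theta,x)),$$
where $g(\cdot,x)$ is $1$-Lipschitz and its gradient is $\lambda/(4h_0)$-Lipschitz. For every $\delta>0$ there is $\eta_0=\eta_0(\varphi,y_{\max},\lambda,\delta)>0$ such that, under A4 and for $\eta\le\eta_0$,
$$\sup_t\varepsilon_{stab}(\theta_t)\le C(\varphi,y_{\max},\lambda,\delta,\eta,k,\sigma_4)/n.$$

For $\|x\|\le1$, the corollary covers the neuron $g=\langle\theta,x\rangle$ with arbitrarily small weight decay. Without a penalty, the empirical risk of this model can have exponentially many local minima [1]. The corollary also covers the network $g=w^{-1/2}\sum_{j\le w}\pm\tanh\langle\theta_j,x\rangle$, with fixed signs, at every width $w\ge16h_0^2/\lambda^2$.

**Theorem 3 (Dissipativity of the population only).** Assume A1$_{\mathcal P}$ and A2–A5. There are $C,c>0$, depending only on $\alpha,\Lambda,m,b,M,\ell_f,H,\sigma_4,\delta,\beta$, such that for all $t\ge1$,
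$$|\mathbb E\,\mathrm{gen}(\theta_t)|\le\frac{2C_1}{\gamma n}+C\min\Big\{\sqrt{td}\;e^{-cn\eta/k},\ e^{-cn\eta/(kd)}\Big\}.$$

**Remark 3 (Dimension and time dependence).** The right side is $O(1/n)$ when $n\eta/k\gtrsim\log(ntd)$. It is $O(1/n)$ at all times when $n\eta/k\gtrsim d\log n$.

**Remark 4 (A sufficient condition).** Suppose that $TH^2\le\alpha$ and that, for a fixed orthogonal projection $\Pi$ and all $\theta$,
$$\nabla^2L_{\mathcal P}\succeq\alpha I-M'\Pi,\qquad\mathbb E[\nabla f\nabla f^\top]\succeq\lambda'\Pi,\quad\lambda'>0.$$
Then A1$_{\mathcal P}$ holds with $\Lambda=2M'/\lambda'$. The noise only has to reach the directions in which the population risk fails to be strongly convex.

### 3.3 Sharpness

**Proposition 1.** There are one-dimensional problems with the following properties.

(a) A1–A4 hold with $\Lambda=0$, and $\mathbb E\,\mathrm{gen}(\theta_t)\ge\min\{\eta t,1\}/(2n)$ for all $\delta,k,t$.

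(b) A1–A4 hold, only $\delta$ varies, and $\varepsilon_{stab}(\theta_t)\ge\min\{1,t/n\}$ for $t\le\frac12e^{\beta/3456}$. Without label noise, this lower bound holds for every $t$.

(c) A2–A5 hold, $k=1$, and $\varepsilon_{stab}(\theta_{2n})\ge1/64$ whenever $n\ge2$, $\eta\le1/3$ and $(1+\eta/2)^n\eta\sqrt\delta\ge2$.

By (a), the rate of Theorem 2 is optimal. By (b), its stability bound needs label noise and must be exponential in $\beta$. By (c), A1 cannot simply be omitted.

## 4 PROOF SCHEMES

### 4.1 Proof for Wasserstein Contraction

A *stream* is a sequence of batches $Z_1,Z_2,\dots$ adapted to a filtration $(\mathcal G_s)$ on a probability space $(\Omega,\mathcal G,\mathbb P)$. It is *admissible* if, almost surely, the conditional law of each batch satisfies
$$\mathbb E\Big[\frac1k\sum_j\mathcal D_{z^j_{s+1}}(u,v)\,\Big|\,\mathcal G_s\Big]\ge\frac{3\alpha}4\|u-v\|^2\quad\text{for all }u,v.\tag{1}$$
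A *run* is a process $X_{s+1}=\Phi(X_s,Z_{s+1},\xi_{s+1})$, defined on an extension of this space, whose noises are i.i.d. $\mathcal N(0,\delta I_k)$ and independent of $\mathcal G$.

Under A1 every stream is admissible. The extra generality serves Theorem 3. Lemmas 1–3 use only A2 and A3.

**Lemma 1 (Moment bound).** On any deterministic stream, a run with initial point independent of its noise satisfies
$$(\mathbb E\|X_t\|^4)^{1/2}\le e^{-m\eta t}(\mathbb E\|X_0\|^4)^{1/2}+K.$$

The main step is to steer one run towards another by shifting its noisy labels. A label shift moves the parameter along $\nabla f$, which is what the last term of $\mathcal D_z$ calls for. We then restore the Gaussian law of the noise, at a cost controlled by relative entropy. This follows the generalized coupling method of [4, 10].

**Lemma 2 (Steering).** Take an admissible stream of length $t$ and points $u,v$ with $D=\|u-v\|$. There are runs $X$ from $u$ and $X'$ from $v$, a random vector $Y_t$, and an event $F$, such that $X'_t=Y_t$ outside $F$ and

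1. $\mathbb E\|X_t-Y_t\|^2\le e^{-\alpha\eta t/2}D^2$;
2. $\mathbb P(F)\le1-\frac12e^{-\beta D^2/2}$;
3. $\mathbb E[h\mathbf 1_F]\le\sqrt{2\beta}\,D\,(\mathbb Eh^2)^{1/2}$ for $h\in\{1,\|X_t\|^2,\|X'_t\|^2\}$.

A three-case argument, as in the weak Harris theorem [10], turns these estimates into a contraction.

**Lemma 3 (Contraction along a stream).** For an admissible stream of length $t$ and $\mathcal G_0$-measurable $U,U'$, there are runs from $U$ and $U'$ with
$$\mathbb E\rho(X_t,X'_t)\le5e^{-\gamma\eta t}\,\mathbb E\rho(U,U').$$

Theorem 1 follows by fixing $S$ and taking the infimum over couplings $(U,U')$.

### 4.2 Proof for Generalization Error Bounds

We replace the dataset one iteration at a time, as in Markov chain perturbation theory [18, 21]. Each replacement matters with probability $k/n$. The next lemma bounds its immediate effect, and Lemma 3 makes that effect decay.

**Lemma 4 (Loss and divergence bounds).** Assume A2–A4.

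1. $|\ell(u,z)-\ell(v,z)|\le(3M/\varepsilon)\,\rho(u,v)$ for all $u,v,z$.
2. Let two deterministic streams differ only in one example of their last batch. The endpoints $U,U'$ of the runs from $\theta_0$ with common noise satisfy $\mathbb E\rho(U,U')\le\frac{2\eta\Gamma}{kr}(1+2\varepsilon K_0)$.

### 4.3 Proof for Population Dissipativity

Assume the hypotheses of Theorem 3, and set
$$H_0=2M+TH^2+\Lambda\ell_f^2,\qquad H_1=H+TH^2+2\Lambda\ell_fH,$$
$$\nu=\frac\alpha{32H_0},\qquad r_0=\frac\alpha{8H_1},\qquad N=\Big\lfloor\frac{\nu n}{4k}\Big\rfloor.$$
The infinitesimal form of $\mathcal D_z$ is the matrix
$$Q_z(u)=2\nabla^2\ell(u,z)-T\big(\nabla^2f(u,x)\big)^2+\Lambda\nabla f(u,x)\nabla f(u,x)^\top.$$
Call $u$ *regular* for $S$ if $\frac1n\sum_iQ_{z_i}(u)\succeq\frac{7\alpha}8I$. During the first $3N$ steps most examples are still unused, which gives the following.

**Lemma 5 (Short runs).** Let $S\sim\mathcal P^n$ and $N\ge1$. Let $\mathcal G_s$ reveal $z_1$ and the indices and examples of the first $s$ batches.

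1. The first $3N$ batches form an admissible stream.
2. If the algorithm starts independently of $S$, then $\mathbb P(\theta_t\text{ is irregular})\le de^{-\nu^2n/8}$ for $t\le3N$.

A long run has seen every example. We handle it by showing that its law stays close to that of a short run, in the sense of
$$\pi_a(\mu,\mu')=\inf\{\mathbb P(\|U-U'\|>a):U\sim\mu,\ U'\sim\mu'\}.$$

**Lemma 6 (Local tracking).** Fix $S$ and let $J_S(\mu)=\sum_{s=0}^{N-1}\mu R^s(\text{irregular points})$. For all $\mu,\mu'$ and $a>0$,
$$\pi_{a/2}(\mu R^N,\mu'R^N)\le\pi_a(\mu,\mu')+J_S(\mu)+\frac{a^2}{r_0^2}+\sqrt{2\beta}\,a+4e^{-\alpha\eta N/2}.$$

Regularity is needed only along the run from $\mu$. The law $\mu'$ may depend on $S$ in any way.

## 5 COMPARISON WITH PRIOR WORK

**Table 1.** Time-independent generalization bounds.

| Work | Injected noise | Losses | Rate |
|---|---|---|---|
| [11, 21] | none | strongly convex | $1/n$ |
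| [8] | isotropic Gaussian | dissipative | $n^{-1/2}$, exponential in $d$ |
| [21] | additive, positive density on $\mathbb R^d$ | dissipative, Lipschitz test loss | $1/n$ |
| [12] | Gibbs stationary law required | non-convex, bounded test loss | $n^{-1/2}$ up to logarithms, free of $d$ |
| [13] | label noise | A1 with $\Lambda=0$ | $n^{-2/3}$, polynomial in $d$ |
| Theorem 2 | label noise | A1 with any $\Lambda$ | $1/n$, free of $d$ |

### 5.1 Comparison of Settings

The non-convex result of [21] uses noise in all $d$ directions. Label noise has no density when $k<d$, and it has no known Gibbs form in general, so neither that result nor [12] applies here. Farghly et al. [9] adapt reflection couplings to parameter-dependent Gaussian noise in a study of score matching. Our coupling acts on the $k$ labels instead, so the two runs need not share any noise direction in parameter space. Dimension-free mixing is known for Langevin dynamics with additive noise in a reproducing kernel Hilbert space [17].

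A standard way to pass from population to empirical curvature is uniform convergence of Hessians, which uses $n\gtrsim d\log d$ samples [15]. Theorem 3 needs curvature only near short runs, which is why its first bound requires only $\log d$.

### 5.2 Decay Rate and Dimension

The analysis in [13] passes through the flow. Its bound contains a discretization term $\eta$ and a divergence term $k/(n\sqrt\eta)$, and balancing them gives $n^{-2/3}$. Coupling the discrete chains directly removes the first term. Lemma 4 reduces the second to $1/n$. The dimension disappears because the moment bounds involve only the trace of the noise covariance, which is at most $\eta T\ell_f^2$.

For $\Lambda=0$, the rate $1/n$ agrees with what is known for noiseless SGD under strong convexity. The main advance is that it survives for $\Lambda>0$, where noiseless SGD can be unstable.

## 6 CONCLUSION

Label noise makes SGD stable at the optimal rate, at all times and in any dimension, provided that it acts in the directions of negative curvature in the sense of A1. This gives a less restrictive dissipativity condition of the kind sought in [13]. Networks of arbitrary width and depth need not satisfy it. We also leave open whether the expected generalization error, unlike uniform stability, admits a $1/n$ bound that is polynomial in $\beta$.

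# Supplementary Materials

## A Technical Background

**(F1)** [20, Lemmas 2.4 and 2.6] For probability measures with $\chi=d\mathsf P/d\mathsf Q$,
$$\int(\sqrt\chi-1)^2d\mathsf Q\le\mathrm{KL}(\mathsf P\|\mathsf Q),\qquad\int\min\{1,\chi\}\,d\mathsf Q\ge\tfrac12e^{-\mathrm{KL}(\mathsf P\|\mathsf Q)}.$$

**(F2)** [14, Proposition 1] If $W$ is a Brownian motion and $c$ is adapted, the law of $W+\int_0^\cdot c_s\,ds$ has relative entropy at most $\frac12\mathbb E\int\|c_s\|^2ds$ with respect to Wiener measure.

**(F3)** [19, Theorem 1.3] For at most $n$ independent, centered, symmetric $d\times d$ matrices with $\|A_i\|\le B$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iA_i\big)\ge s\Big)\le d\,e^{-s^2/(8nB^2)}.$$

**Consequences of A2.** Each loss is coercive, so it has a stationary point, whose norm is at most $\sqrt{b/m}$. Hence
$$\|\nabla\ell(u,z)\|\le M\big(\|u\|+\sqrt{b/m}\big).\tag{2}$$
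Letting $\|u\|\to\infty$ in A2 gives $m\le M$. Thus $\gamma\eta\le\omega\eta\le m\eta\le1/2$. We also use $K\ge1$, $r\le1$ and $\varepsilon K=p/16\le1/32$.

## B Proofs for the Wasserstein Contraction

### B.1 Proof of Lemma 1

Given $X_s=u$, the next iterate is Gaussian. Call its mean $\bar u$ and its covariance $\Sigma$. By A3, $\operatorname{Tr}\Sigma\le\eta T\ell_f^2$. By A2, (2) and $2\eta M^2\le m$,
$$\|\bar u\|^2\le(1-2m\eta)\|u\|^2+2b\eta+2\eta^2M^2(\|u\|^2+b/m)\le(1-m\eta)\|u\|^2+3b\eta.$$
The conditional fourth moment of its norm equals
$$(\|\bar u\|^2+\operatorname{Tr}\Sigma)^2+4\bar u^\top\Sigma\bar u+2\operatorname{Tr}(\Sigma^2)\le(\|\bar u\|^2+3\operatorname{Tr}\Sigma)^2.$$
By Minkowski's inequality, $a_s=(\mathbb E\|X_s\|^4)^{1/2}$ satisfies $a_{s+1}\le(1-m\eta)a_s+3\eta(b+T\ell_f^2)$. Iterating proves the lemma. ∎

### B.2 Proof of Lemma 2

*Steering.* Let $X$ be a run from $u$ with noise $\xi$. Put $Y_0=v$, $\Delta_s=X_s-Y_s$, and
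$$Y_{s+1}=\Phi(Y_s,Z_{s+1},\xi_{s+1}+c_{s+1}),\qquad c^j_{s+1}=\Lambda\langle\nabla f(Y_s,x^j_{s+1}),\Delta_s\rangle.$$
With time indices omitted on the right,
$$\Delta_{s+1}=\Delta-\frac\eta k\sum_j\big[\nabla\ell(X,z^j)-\nabla\ell(Y,z^j)+c^j\nabla f(Y,x^j)\big]+\frac\eta k\sum_j\xi^j\big[\nabla f(X,x^j)-\nabla f(Y,x^j)\big].$$
Each bracket in the first sum has norm at most $\bar M\|\Delta\|$. Define
$$\mathcal E_{s+1}=\frac{\eta\Lambda}k\sum_j\langle\nabla f(Y_s,x^j_{s+1}),\Delta_s\rangle^2.$$
Squaring and averaging over $\xi_{s+1}$ gives
$$\mathbb E_{\xi_{s+1}}\|\Delta_{s+1}\|^2+\mathcal E_{s+1}\le(1+\eta^2\bar M^2)\|\Delta_s\|^2-\frac\eta k\sum_j\mathcal D_{z^j_{s+1}}(X_s,Y_s).$$
Let $\mathcal F_s=\mathcal G_s\vee\sigma(\xi_1,\dots,\xi_s)$. By (1) and $\eta\bar M^2\le\alpha/4$,
$$\mathbb E\big[\|\Delta_{s+1}\|^2+\mathcal E_{s+1}\mid\mathcal F_s\big]\le(1-\alpha\eta/2)\|\Delta_s\|^2.\tag{3}$$
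This proves item 1, and summing over $s$ gives $\sum_s\mathbb E\,\mathcal E_s\le D^2$. If $\Lambda=0$, take $X'=Y$ and $F=\emptyset$. Assume from now on that $\Lambda>0$.

*Entropy cost.* Let $\mathsf P$ be the law of $(Z,\xi+c)$ and $\mathsf Q$ the law of $(Z,\xi)$, over all $t$ steps. By induction, $c_s$ is a function of the stream and the shifted noises before step $s$. Given these, the shifted noise at step $s$ has law $\mathcal N(c_s,\delta I_k)$. The chain rule gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\sum_s\frac{\mathbb E\|c_s\|^2}{2\delta}=\frac\beta2\sum_s\mathbb E\,\mathcal E_s\le\frac{\beta D^2}2.\tag{4}$$

*Restoring the noise.* Let $\chi=d\mathsf P/d\mathsf Q$. This is an explicit ratio of Gaussian densities, measurable in $(u,v,Z)$ and the noise. With probability $\min\{1,1/\chi(Z,\xi+c)\}$, set $\xi'=\xi+c$. On the complementary event $F$, draw $\xi'$ from the Gaussian noise law reweighted by $(1-\chi(Z,\cdot))_+$ and normalized.

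Since $\min\{1,\chi\}+(1-\chi)_+=1$, the sequence $\xi'$ is i.i.d. $\mathcal N(0,\delta I_k)$ given $\mathcal G$. Let $X'$ be the run from $v$ with noise $\xi'$. It equals $Y$ outside $F$. Item 2 follows from (F1) and (4).

If $h\ge0$ is a function of $(Z,\xi)$, the Cauchy–Schwarz inequality gives
$$\mathbb E[h\mathbf 1_F]\le(\mathbb Eh^2)^{1/2}\Big(\int\frac{(\chi-1)_+^2}\chi\,d\mathsf Q\Big)^{1/2}.$$
If $h\ge 0$ is a function of $(Z,\xi')$, then
$$\mathbb E[h\mathbf 1_F]=\int h\,(1-\chi)_+\,d\mathsf Q\le(\mathbb Eh^2)^{1/2}\Big(\int(1-\chi)_+^2\,d\mathsf Q\Big)^{1/2}.$$
In both cases the last integrand is at most $4(\sqrt\chi-1)^2$. Item 3 follows from (F1) and (4). ∎

### B.3 Proof of Lemma 3

First fix $u,v$ and use the coupling of Lemma 2. Put
$$V=\|u\|^2+\|v\|^2,\qquad w=1+\varepsilon V,\qquad\kappa=e^{-\omega\eta t}.$$
Lemma 1 applies to both runs conditionally on the stream, and $\mathbb E\|\Delta_t\|^2\le\kappa^2D^2$.

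*Suppose $D\le r$*, so that $\rho(u,v)=wD/r$. From $\|Y_t\|^2\le2\|X_t\|^2+2\|\Delta_t\|^2$,
$$\rho(X_t,Y_t)\le\frac{\|\Delta_t\|}r\big(1+3\varepsilon\|X_t\|^2\big)+2\varepsilon\|\Delta_t\|^2.$$
By the Cauchy–Schwarz inequality and $\kappa Dr\le1$,
$$\mathbb E\rho(X_t,Y_t)\le\frac{\kappa D}r\big(1+3\varepsilon(V+K)+2\varepsilon\big)\le3\kappa\rho(u,v).$$
By item 3 of Lemma 2 and $r\sqrt\beta\le1/8$,
$$\mathbb E[\rho(X_t,X'_t)\mathbf 1_F]\le\sqrt{2\beta}\,D\,(w+2\varepsilon K)\le\tfrac14\rho(u,v).$$
Therefore
$$\mathbb E\rho(X_t,X'_t)\le(3\kappa+\tfrac14)\rho(u,v).\tag{5}$$

*Suppose $D>r$*, so that $\rho(u,v)=w$. Then
$$\mathbb E\rho(X_t,X'_t)\le\min\{1,\mathbb P(F)+\kappa D/r\}+\varepsilon(\kappa V+2K).\tag{6}$$

For every $t$, (5) and (6) give $\mathbb E\rho(X_t,X'_t)\le4\rho(u,v)$. Now take $t=\tau$, where
$$\tau=\Big\lceil\frac1{\omega\eta}\log\frac{16\sqrt K}{pr}\Big\rceil,\qquad\text{so that}\qquad\kappa\le\frac{pr}{16\sqrt K}\le\frac1{32}.$$
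We claim that $\mathbb E\rho(X_\tau,X'_\tau)\le(1-p/5)\rho(u,v)$.

- If $D\le r$, the factor in (5) is below $1/2$.
- If $D>r$ and $V>8K$, then (6) is at most $1+\varepsilon V/2$. Since $\varepsilon V\ge p/2$, its ratio to $w$ is at most $1-\frac p{4+2p}\le1-\frac p5$.
- If $D>r$ and $V\le8K$, then $D^2\le16K$, so $\mathbb P(F)\le1-p$. Hence (6) is at most $1-p+p/4+p/4\le(1-p/2)w$.

For general $t$ and random starting points, apply the construction on successive blocks of $\tau$ steps and on one final shorter block. Each block uses fresh auxiliary randomness independent of $\mathcal G$. The pair at time $i\tau$ is determined by $\mathcal G_{i\tau}$ and the auxiliary randomness of earlier blocks. Conditionally on these, the remaining stream is admissible. Each noise sequence stays i.i.d. Gaussian given $\mathcal G$, so we obtain two runs. Since $p/(5\tau)\ge\gamma\eta$, the total factor is
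$$4(1-p/5)^{\lfloor t/\tau\rfloor}\le5e^{-pt/(5\tau)}\le5e^{-\gamma\eta t}.\qquad∎$$

## C Proofs for the Generalization Error Bounds

### C.1 Proof of Lemma 4

By (2), $|\ell(u,z)-\ell(v,z)|\le M(\sqrt V+\sqrt K)D$. Moreover,
$$D\le\min\{1,D/r\}\max\{1,D\},\qquad\max\{1,D\}\le\sqrt2\,(\sqrt V+\sqrt K).$$
Item 1 follows from $\sqrt2(\sqrt V+\sqrt K)^2\le3(V+K)\le3w/\varepsilon$.

For item 2, let $\theta$ be the common iterate before the last step, and let $\xi^j$ be the noise of the differing example. Then
$$\|U-U'\|\le\frac{2\eta}k\big[M(\|\theta\|+\sqrt K)+\ell_f|\xi^j|\big].$$
By Lemma 1, the right side has $L^2$ norm at most $2\eta\Gamma/k$. The weight $1+\varepsilon\|U\|^2+\varepsilon\|U'\|^2$ has $L^2$ norm at most $1+2\varepsilon K_0$. The Cauchy–Schwarz inequality finishes the proof. ∎

### C.2 Proof of Theorem 2

*Discrete time.* Fix $S\simeq\widehat S$ and $z$. Let $\theta^{(s)}$ use $\widehat S$ for its first $s$ steps and $S$ afterwards. Drive $\theta^{(s)}$ and $\theta^{(s-1)}$ with the same initial point, indices and noise up to time $s$. At that time they agree unless batch $s$ contains the replaced index, which has probability $k/n$. Lemma 4, applied conditionally on the batches, gives
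$$\mathbb E\rho(\theta^{(s)}_s,\theta^{(s-1)}_s)\le\frac{2\eta\Gamma}{nr}(1+2\varepsilon K_0).$$
Couple the remaining $t-s$ steps by Lemma 3. Since $1/\varepsilon+2K_0\le17K_0/p$,
$$\big|\mathbb E\ell(\theta^{(s)}_t,z)-\mathbb E\ell(\theta^{(s-1)}_t,z)\big|\le\frac{3M}\varepsilon\cdot5e^{-\gamma\eta(t-s)}\cdot\frac{2\eta\Gamma}{nr}(1+2\varepsilon K_0)\le\frac{C_1\eta}ne^{-\gamma\eta(t-s)}.\tag{7}$$
Sum over $s=1,\dots,t$, and use $\eta\sum_{j<t}e^{-\gamma\eta j}\le\min\{\eta t,\eta+1/\gamma\}\le\min\{\eta t,2/\gamma\}$.

*Continuous time.* Condition on the batches. The argument above, including Lemma 3, uses the dynamics only through Lemmas 1, 2 and 4(2). We check these for the flow, with one step lasting time $\eta$. A1 implies
$$\alpha\le2\bar M,\qquad T\|\nabla f(u,x)-\nabla f(v,x)\|^2\le2\bar M\|u-v\|^2.$$
Thus $\eta\bar M\le1/2$, and all equations below have locally Lipschitz coefficients of linear growth.

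For Lemma 1, Itô's formula gives
$$\tfrac d{ds}\mathbb E\|\Theta_s\|^4\le-4m\,\mathbb E\|\Theta_s\|^4+(4b+6T\ell_f^2)\,\mathbb E\|\Theta_s\|^2.$$
Hence $a(s)=(\mathbb E\|\Theta_s\|^4)^{1/2}$ satisfies $a(s)\le e^{-2ms}a(0)+K$.

For Lemma 2, drive $Y$ by $dW^j+c^j\,ds/\sqrt{\delta\eta}$, with $c^j$ as in B.2 and no shift if $\Lambda=0$. The drift of $\|\Delta\|^2$ is
$$-\frac1k\sum_j\mathcal D_{z^j}(X,Y)-\frac\Lambda k\sum_j\langle\nabla f(Y,x^j),\Delta\rangle^2.$$
So $\mathbb E\|\Delta_s\|^2\le e^{-\alpha s}D^2$ and $\mathbb E\int\|c\|^2ds\le\Lambda kD^2$. By (F2), the entropy cost is at most $\beta D^2/2$. The noise is then restored as in B.2, on Wiener space.

For Lemma 4(2), let $e(s)=\mathbb E\|U_s-U'_s\|^2$ during the last step, so that $e(0)=0$. Replacing one example changes the drift by at most $4M\sqrt{K_0}/k$ in $L^2$. It changes the diffusion matrix by at most $2\ell_f\sqrt{\delta\eta}/k$ in Frobenius norm. Itô's formula and Young's inequality give
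$$e'\le\Big(2M+\frac1\eta+4\bar M\Big)e+\frac\eta{k^2}\big(16M^2K_0+8\delta\ell_f^2\big)\le\frac4\eta e+\frac{8\eta\Gamma^2}{k^2}.$$
By Grönwall's lemma, $e(\eta)\le108\,\eta^2\Gamma^2/k^2\le(6\cdot2\eta\Gamma/k)^2$. Hence Lemma 4(2) holds with an extra factor $6$. ∎

### C.3 Proof of Corollary 1

Put $h_y=(\varphi-y)\varphi'$ and $h_1=\sup_{a,\,|y|\le y_{\max}}|h_y'(a)|$. Then $\nabla\ell=h_y(g)\nabla g+\lambda\theta$. So A2 and A3 hold with
$$M=h_1+\tfrac54\lambda,\qquad m=\tfrac\lambda2,\qquad b=\tfrac{h_0^2}{2\lambda},\qquad\ell_f=\sup\varphi'.$$
Also, $\nabla f$ is Lipschitz with constant $H_f=\sup|\varphi''|+\ell_f\lambda/(4h_0)$.

There is $A<\infty$ such that $|h_y(a)-h_y(a')|\le\frac\lambda4|a-a'|$ whenever $|a'|\ge A$. For $|a-a'|\ge8h_0/\lambda$, this follows from $|h_y|\le h_0$. For smaller distances, it follows because $h_y'\to0$ at infinity, uniformly in $y$. Let $s_0=\min_{|a|\le A}\varphi'(a)>0$.

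With $\Delta=u-v$,
$$\langle\nabla\ell(u,z)-\nabla\ell(v,z),\Delta\rangle\ge\tfrac{3\lambda}4\|\Delta\|^2-|h_y(g(u))-h_y(g(v))|\,|\langle\nabla g(v),\Delta\rangle|.$$
If $|g(v)|\ge A$, the last product is at most $\frac\lambda4\|\Delta\|^2$. Otherwise it is at most
$$\frac{h_1}{s_0}\|\Delta\|\,|\langle\nabla f(v),\Delta\rangle|\le\frac\lambda4\|\Delta\|^2+\frac{h_1^2}{\lambda s_0^2}\langle\nabla f(v),\Delta\rangle^2.$$
With $\Lambda=2h_1^2/(\lambda s_0^2)$, we obtain $\mathcal D_z\ge(\lambda-TH_f^2)\|\Delta\|^2$. Take $\alpha=\lambda/2$ and $\eta_0=\min\{\eta_{\max},\lambda/(2\delta H_f^2)\}$. Then A1 holds for $\eta\le\eta_0$, and Theorem 2 applies. ∎

## D Proofs for Population Dissipativity

By A2, A3, A5 and Taylor's formula, with $\Delta=u-v$,
$$\|Q_z(u)\|\le H_0,\qquad|\mathcal D_z(u,v)|\le H_0\|\Delta\|^2,\qquad|\mathcal D_z(u,v)-\Delta^\top Q_z(u)\Delta|\le H_1\|\Delta\|^3.\tag{8}$$
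The three summands of $H_1$ come from the three terms of $\mathcal D_z$, in order. Letting $v\to u$ in A1$_{\mathcal P}$ gives $\mathbb E_zQ_z(u)\succeq\alpha I$. In particular, $\alpha\le H_0$.

### D.1 Proof of Lemma 5

For $s\le3N$, the set $\mathcal I$ of indices revealed by $\mathcal G_s$ has size at most $3Nk+1\le\nu n$. Given $\mathcal G_s$, the other examples are i.i.d. with law $\mathcal P$, and the next subset is uniform and independent of them. The left side of (1) therefore equals
$$\frac1n\sum_{i\in\mathcal I}\mathcal D_{z_i}+\Big(1-\frac{|\mathcal I|}n\Big)\mathbb E_z\mathcal D_z\ge(\alpha-2\nu H_0)\|\Delta\|^2=\frac{15\alpha}{16}\|\Delta\|^2.$$
This proves item 1.

For item 2, condition on $\mathcal G_t$, the initial point and the noise. This fixes $\theta_t$. The same computation shows that $\frac1n\sum_iQ_{z_i}(\theta_t)$ has conditional mean at least $\frac{15\alpha}{16}I$. Apply (F3) to the matrices $\mathbb E_zQ_z(\theta_t)-Q_{z_i}(\theta_t)$ for $i\notin\mathcal I$, with $B=2H_0$ and $s=n\alpha/16$. The resulting bound is $de^{-\nu^2n/8}$. ∎

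### D.2 Proof of Lemma 6

Start from $u,v$ with $\|u-v\|\le a$. Use the construction of B.2 with batches drawn from the fixed $S$. Switch the shift off from the first time $\zeta$ at which $X_s$ is irregular or $\|\Delta_s\|>r_0$.

For $s<\zeta$, (8) gives $\frac1n\sum_i\mathcal D_{z_i}(X_s,Y_s)\ge\frac{3\alpha}4\|\Delta_s\|^2$. So (3) holds on $\{s<\zeta\}$, and
$$\mathbb E\Big[\|\Delta_{N\wedge\zeta}\|^2+\sum_{s\le N\wedge\zeta}\mathcal E_s\Big]\le a^2,\qquad\mathbb E\big[\|\Delta_N\|^2\mathbf 1_{\zeta\ge N}\big]\le e^{-\alpha\eta N/2}a^2.$$
The entropy cost is thus at most $\beta a^2/2$. Restore the noise as in B.2 to obtain $X'$ and $F$.

If $\|X_N-X'_N\|>a/2$, then one of the following events occurs.

- $F$ occurs, which has probability at most $\sqrt{2\beta}\,a$.
- $X_s$ is irregular for some $s<N$, which has probability at most $\sum_{s<N}R^s(u,\text{irregular points})$.
- $\zeta<N$ and $\|\Delta_\zeta\|>r_0$, which has probability at most $a^2/r_0^2$.
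- $\zeta\ge N$ and $\|\Delta_N\|>a/2$, which has probability at most $4e^{-\alpha\eta N/2}$.

Integrate over a coupling of $\mu$ and $\mu'$, counting pairs at distance above $a$ as failures. Then take the infimum over couplings. ∎

### D.3 Proof of Theorem 3

Below, $C$ denotes constants with the dependence stated in the theorem. Dependence on $T$ is absorbed because $T\le\eta_{\max}\delta$. Set
$$c_0=\min\Big\{\frac{\gamma\nu}4,\frac{\nu^2}{16\eta_{\max}}\Big\},\qquad q=e^{-c_0n\eta/k}.$$
Then $e^{-\alpha\eta N/2}\le e^{-\gamma\eta N}\le Cq$ and $Ne^{-\nu^2n/8}\le Cq$.

By Lemma 4, $|\mathrm{gen}(u)-\mathrm{gen}(v)|\le(6M/\varepsilon)\rho(u,v)$. Since $\mathbb E\,\mathrm{gen}(\theta_0)=0$, Lemma 1 gives
$$|\mathbb E\,\mathrm{gen}(\theta_t)|\le C\quad\text{for all }t.\tag{9}$$
If $N=0$, then $q\ge1/e$ and (9) suffices. Assume $N\ge1$.

**Step 1: short runs.** Let $\widehat S$ be $S$ with $z_1$ replaced by an independent copy $\widehat z_1$, and let $\widehat\theta$ be trained on $\widehat S$. By symmetry,
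$$\mathbb E\,\mathrm{gen}(\theta_t)=\mathbb E[\ell(\widehat\theta_t,z_1)-\ell(\theta_t,z_1)].$$
Repeat the discrete argument of C.2, now also averaging over the data. At step $s$, enlarge $\mathcal G_s$ by $\widehat z_1$, $\theta_0$ and the first $s$ noises. These are independent of $S$ and of the indices, so the batches $s+1,\dots,3N$ remain admissible. The pair $(\theta^{(s)}_s,\theta^{(s-1)}_s)$ is measurable for the enlarged $\sigma$-field. Hence (7) holds with $z=z_1$, and
$$|\mathbb E\,\mathrm{gen}(\theta_t)|\le\frac{2C_1}{\gamma n}\qquad\text{for }t\le3N.\tag{10}$$

**Step 2: reduction to $\pi_a$.** Let $0<a\le1$. The gluing lemma and Markov's inequality give
$$\pi_a(\mu,\mu'')\le\pi_{a/2}(\mu,\mu')+\pi_{a/2}(\mu',\mu''),\qquad\pi_{a/2}\le\tfrac2aW_\rho.\tag{11}$$
Also $\min\{1,D/r\}\le a/r+\mathbf 1_{D>a}$. Apply Lemma 1 and the Cauchy–Schwarz inequality given $S$, and then Jensen's inequality. For all $s,t$,
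$$|\mathbb E\,\mathrm{gen}(\theta_t)-\mathbb E\,\mathrm{gen}(\theta_s)|\le C\Big(a+\sqrt{\mathbb E_S\,\pi_a(\mu_s,\mu_t)}\Big).\tag{12}$$
It remains to treat $t>3N$.

**Step 3: exponentially long runs.** Write $t=s+jN$ with $N\le s<2N$. Apply Lemma 3 to the batches $N+1,\dots,N+s$, starting from the pair $(\theta_0,\theta_N)$, with the filtration enlarged as in Step 1. Given $S$, the endpoints have laws $\mu_s$ and $\mu_{s+N}$. Together with Lemma 5, this gives
$$\mathbb E_SW_\rho(\mu_s,\mu_{s+N})\le Cq,\qquad\mathbb E_SJ_S(\mu_s)\le Cdq.$$
For each $S$ and $i\ge0$, (11) and Lemma 6 yield
$$\pi_a(\mu_s,\mu_{s+(i+1)N})\le\pi_a(\mu_s,\mu_{s+iN})+\tfrac2aW_\rho(\mu_s,\mu_{s+N})+J_S(\mu_s)+C(a+q).$$
Take $a=\sqrt q$, sum over $i<j$, and average over $S$. We get $\mathbb E_S\pi_a(\mu_s,\mu_t)\le Ctd\sqrt q$. By (10) and (12),
$$|\mathbb E\,\mathrm{gen}(\theta_t)|\le\frac{2C_1}{\gamma n}+C\sqrt{td}\;q^{1/4}.$$

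**Step 4: all times.** Now take $a=q^{1/(7d)}$. We show that $|\mathbb E\,\mathrm{gen}(\theta_t)|\le\frac{2C_1}{\gamma n}+C\sqrt a$. By (9), we may assume $a\le1/3$.

Let $\mathcal U$ be an $a$-net of the ball of radius $1/a$ with $|\mathcal U|\le(3/a^2)^d\le a^{-3d}$. Let $\bar\mu$ be the law, given $S$, of the net point nearest to $\theta_{t-N}$. By Lemma 1, $\pi_a(\bar\mu,\mu_{t-N})\le K_0a^2$.

The weights of $\bar\mu$ depend on $S$, so we bound each of them by one. For each fixed $u\in\mathcal U$, apply Lemma 3 from $(\theta_0,u)$ and Lemma 5 from $u$. Summing over $\mathcal U$ and using convexity of $W_\rho$,
$$\mathbb E_SW_\rho(\mu_N,\bar\mu R^N)\le Ca^{-3d-2}q,\qquad\mathbb E_SJ_S(\bar\mu)\le Ca^{-3d}dq.$$
Use (11) with middle measure $\bar\mu R^N$, and then Lemma 6. Since $d\le a^{-d}$ and $q=a^{7d}$,
$$\mathbb E_S\pi_a(\mu_N,\mu_t)\le C\big(a+a^{-6d}q\big)\le Ca.$$
The claim follows from (10) and (12). Steps 3 and 4 prove the theorem with $c=c_0/14$. ∎

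## E Proof of Proposition 1

**(a)** Let $f=\theta$, $\psi=0$ and $\theta_0=0$, with $y$ uniform on $\{\pm1\}$. A1 holds with $\alpha=2$ and $\Lambda=0$. If $\bar y$ is the sample mean, then $\mathrm{gen}(\theta)=\theta\bar y$ and $\mathbb E[\theta_t\mid S]=(1-(1-\eta)^t)\bar y$. Hence
$$\mathbb E\,\mathrm{gen}(\theta_t)=\frac{1-(1-\eta)^t}n\ge\frac{\min\{\eta t,1\}}{2n}.$$

For (b) and (c), let $\Psi(\theta)=\theta-\eta(\theta-2\sin\theta)$. For $\eta\le1/3$, this map is odd and increasing, and $\Psi(\theta)\ge(1+\eta/2)\theta$ on $[0,1]$.

**(b)** Let $f=\theta$, $\psi=2\cos\theta$, $k=1$, $\eta=1/144$, $\theta_0=-2$ and $y\in\{0,4/\eta\}$. A1–A4 hold with $\alpha=1$, $\Lambda=M=3$, $m=1/2$ and $b=(4/\eta+2)^2/2$. Thus $\eta=\eta_{\max}$ and $\beta=432/\delta$.

The update is $\theta\mapsto\Psi(\theta)+\eta y+\eta\xi$. Let $S$ have only zero labels, and let $\widehat S$ have one label $4/\eta$. With common indices and noise, monotonicity gives $\widehat\theta_t\ge\theta_t$.

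Suppose that all noises up to time $t$ satisfy $|\xi|\le1/2$. Steps with $y=0$ then preserve both $[-3,-1]$ and $[1,\infty)$, while the large label adds $4$. So $\theta_t\le-1$, and $\widehat\theta_t\ge1$ once the large label has been drawn.

The condition on the noise fails with probability at most $te^{-1/(8\delta)}=te^{-\beta/3456}\le1/2$, and never fails if $\delta=0$. Independently, the large label is drawn with probability at least $\frac12\min\{1,t/n\}$. Hence $\mathbb E[\widehat\theta_t-\theta_t]\ge\frac12\min\{1,t/n\}$. The two losses differ by $4\theta/\eta$ plus a constant, so
$$2\varepsilon_{stab}(\theta_t)\ge\frac4\eta\,\mathbb E[\widehat\theta_t-\theta_t]\ge2\min\{1,t/n\}.$$

**(c)** Let $f=x\theta$ with $x\in\{0,1\}$, $y=0$, $\psi=\theta^2/2+2\cos\theta$ and $\theta_0=0$. A2 holds with $M=4$, $m=1/2$ and $b=2$, and A3–A5 are immediate. If all examples in $S$ have $x=0$, then $\theta_t=0$ for all $t$. Let $\widehat S$ contain one example with $x=1$.

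With probability at least $1/8$, this example is drawn during the first $n$ steps and not during the next $n$. Its last draw adds Gaussian noise of standard deviation $\eta\sqrt\delta$. Immediately afterwards, $|\widehat\theta|\ge\eta\sqrt\delta/2$ with conditional probability at least $1/2$. At least $n$ applications of $\Psi$ follow, and they bring $|\widehat\theta|$ to at least $1$. Hence $\mathbb E\,\widehat\theta_{2n}^2\ge1/16$. The two losses differ by $\theta^2/2$, so $2\varepsilon_{stab}(\theta_{2n})\ge1/32$. ∎

In (c), A1$_{\mathcal P}$ holds with $\alpha=1$ and $\Lambda=3/\mathcal P(x=1)$ whenever $\mathcal P(x=1)>0$. For a fixed $\eta\le\eta_{\max}$, Theorem 3 therefore gives the rate $1/n$ at all times on a problem whose uniform stability does not tend to zero.
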